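# A Regionwise Doubly Robust Framework for the Relative Error of Heterogeneous Treatment Effect Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

The relative error of two heterogeneous treatment effect (HTE) estimators is the difference of their mean squared errors. Guo, Li, Tian and Wu (2025) obtain $\sqrt n$-inference for it when the propensity score model is correct and the fitted nuisance parameters converge faster than $n^{-1/4}$. We show that neither the propensity score model nor the outcome model has to be correct. It suffices that the covariate space splits into unknown regions, on each of which one of the two models holds. The other nuisance function is unrestricted there. Our estimator attains the nonparametric efficiency bound, its Wald interval is uniformly valid, and no convergence of fitted parameters is assumed. Such inference is possible exactly when the class of regions has finite VC dimension. The upper bounds follow from a finite-sample inequality that assumes nothing about model specification. We prove that this inequality gives the minimax rate, up to constants, for arbitrary regionwise approximation errors.

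## 1 Introduction

Choosing between HTE estimators is difficult because individual treatment effects are never observed. Gao (2025) proposed comparing two estimators through their relative error, and gave confidence intervals under the product-rate condition of Chernozhukov et al. (2018). Guo et al. (2025) then allowed the outcome regression to be misspecified, provided that the propensity score model is correct.

Stronger robustness is known for closely related functionals. Vermeulen and Vansteelandt (2015) and Tan (2020) obtain valid inference with misspecified generalized linear working models. Benkeser et al. (2017), Bonvini et al. (2024) and van der Laan et al. (2024) allow one of two flexible learners to be inconsistent, under additional conditions on their errors. Hirshberg and Wager (2021) and Gu et al. (2026) use a general outcome class and no propensity model. For the partially linear model, Gu (2026) and Hu and Simchi-Levi (2026) determine the minimax risk in terms of the approximation and stochastic errors of two learners. The latter authors list treatment effects and unknown error budgets as open problems.

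All of these guarantees impose a model or a rate on at least one nuisance function over the *whole* covariate space. A working model, however, may describe only part of a population. Treatment of severe cases may follow a simple guideline while their outcomes are hard to predict. Mild cases may have simple outcomes while their treatment is left to discretion. Both models are then wrong, and the boundary between the groups is unknown.

We give an estimator that remains valid in this situation, without locating the boundary. Our contributions are the following.

- We extend Theorem 1 of Guo et al. (2025) to regionwise correct models. We also remove its rate condition, allow a learned representation, and lower its variance to the nonparametric efficiency bound (Theorem 1).
- We prove uniform validity of the Wald interval and characterize the classes of regions for which uniform $\sqrt n$-inference is possible (Propositions 2 and 4).
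- We bound the error under arbitrary misspecification and prove a matching lower bound (Theorems 5 and 6).

## 2 Preliminaries

### 2.1 Problem Setting

The test sample consists of i.i.d. units $Z_i=(X_i,A_i,Y_i)$, $i\le n$, with $X\in\mathbb R^p$, $A\in\{0,1\}$ and $Y=Y(A)$. Write
$$e(x)=e_1(x)=\mathbb P(A=1\mid X=x),\qquad e_0=1-e,\qquad \mu_a(x)=\mathbb E[Y\mid X=x,A=a],$$
and $\tau=\mu_1-\mu_0$. The candidates $\hat\tau_1,\hat\tau_2$ come from an independent training sample and are treated as fixed.

**Assumption 1.** (i) $(Y(0),Y(1))\perp A\mid X$. (ii) $\kappa\le e\le1-\kappa$ for a known $\kappa\in(0,1/4]$. (iii) $\mathbb E[Y^4\mid X,A]\le1$ and $|\hat\tau_1|,|\hat\tau_2|\le1$.

Any known bound reduces to (iii) by rescaling. Guo et al. state only $0<e<1$ and leave their moment conditions implicit. Corollary 3 relaxes (ii) and (iii).

Throughout, $C$ and $c$ are positive constants that depend only on $\kappa$, and $C$ is at most polynomial in $1/\kappa$.

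### 2.2 Evaluation Metric: Relative Error

Let $w=(\hat\tau_1-\hat\tau_2)/2$. The relative error is
$$\delta=\mathbb E\,\Lambda(X),\qquad \Lambda=(\hat\tau_1-\tau)^2-(\hat\tau_2-\tau)^2=\hat\tau_1^2-\hat\tau_2^2-4w\tau .$$
Given working values $m_a$ for $\mu_a(X)$ and $q_a$ for $1/e_a(X)$, the augmented weighting score (Robins et al., 1994; Gao, 2025) is
$$\varphi(Z;m,q)=\hat\tau_1^2-\hat\tau_2^2-4w(\psi_1-\psi_0),\qquad \psi_a=m_a+\mathbf 1\{A=a\}\,q_a(Y-m_a).$$
Let $\varphi^*$ be the score at the true values. Its variance $\sigma_*^2$ is the nonparametric efficiency bound for $\delta$. The bias of the score has the familiar product form
$$\mathbb E[\varphi\mid X]-\Lambda(X)=-4w\sum_{a=0,1}(2a-1)(e_aq_a-1)(\mu_a-m_a).\tag{1}$$

## 3 Motivation

Let $\mathcal E$ and $\mathcal M$ be working classes for the propensity score and the outcome regressions. Guo et al. (2025) use $\operatorname{expit}(\Phi^\top\gamma)$ and $\Phi^\top\beta_a$ for a representation $\Phi$, and require the following.

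**Condition 1.** The true $e$ belongs to $\mathcal E$, and the fitted $\gamma,\beta_0,\beta_1$ converge to their limits faster than $n^{-1/4}$.

Their Theorem 1 gives asymptotic normality. Its variance $\sigma^2$ is that of the score at the true $e$ and the limiting outcome models $\bar\mu_a$. This score differs from $\varphi^*$ by a multiple of $A-e(X)$ that is uncorrelated with $\varphi^*$, so
$$\sigma^2=\sigma_*^2+16\,\mathbb E\Big[w^2e(1-e)\Big(\frac{\bar\mu_1-\mu_1}{e}+\frac{\bar\mu_0-\mu_0}{1-e}\Big)^2\Big].\tag{2}$$

The bias (1) vanishes at a given $x$ as soon as one working model is right at that $x$. This suggests a weaker requirement, stated for a class $\mathcal S$ of measurable regions and an integer $J$.

**Condition 2 (regionwise correctness).** The covariate space has a partition into at most $J$ members of $\mathcal S$ with the following property. On each region, either $e$ agrees almost surely with a member of $\mathcal E$, or $\mu_0$ and $\mu_1$ agree almost surely with members of $\mathcal M$.

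The partition is unknown, as is the alternative that holds on each region. The members of $\mathcal E$ and $\mathcal M$ may change between regions. Condition 1 implies Condition 2 with $J=1$.

Identity (1) alone does not yield an estimator, because a model fitted to the whole sample is distorted by the regions where it fails.

**Example 1.** Let $X$ be uniform on $[0,1]$, and take $\Phi\equiv1$, $\hat\tau_1\equiv1$, $\hat\tau_2\equiv-1$ and $\mu_0\equiv1/2$. Let $e=\mu_1=3/4$ on $[0,1/2]$ and $e=\mu_1=1/4$ elsewhere. Condition 2 holds with intervals as regions, and $\delta=0$. The weighted least squares fit of Guo et al. returns the two arm means. Their estimator therefore converges to $-4(5/8-1/2)=-1/2$.

Selecting the regions by specification tests does not resolve the difficulty. A rapidly oscillating function can be indistinguishable from a constant at any given sample size. Can we make inference on $\delta$ without learning where each model holds?

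## 4 Proposed Method

Clip the members of $\mathcal E$ to $[\kappa,1-\kappa]$ and those of $\mathcal M$ to $[-1,1]$. This preserves Condition 2. Put
$$\mathcal F=\{\kappa/g,\ \kappa/(1-g):g\in\mathcal E\}\cup\mathcal M .$$
A *level* is a number in $\{1,2,4,8,\dots\}$, and the letter $k$ always denotes a level. Let $\varepsilon(k)$ be the least $r$ such that, on any $N$ points and for any $N$, the value vectors of $\mathcal F$ can be covered by at most $\exp(k)$ Euclidean balls of radius $r\sqrt N$ centered in $[-1,1]^N$. As usual, such covers are assumed to be measurably chosen.

**Assumption 2.** The class $\mathcal S$ has VC dimension $V<\infty$, and $\sum_k\sqrt k\,\varepsilon(k)<\infty$.

The second part is the finiteness of the uniform entropy integral. It holds for Hölder balls of smoothness above $p/2$ on a cube. If $\mathcal E$ and $\mathcal M$ have pseudo-dimension at most $d$, where $d\ge1$, then $\varepsilon(k)\le C\exp\{-k/(Cd)\}$ (van der Vaart and Wellner, 1996, Theorem 2.6.7).

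This covers the models of Guo et al. It also allows $\Phi$ to range over all ReLU networks of a given architecture. With $P$ weights and depth $L$, one has $d=O(PL\log P)$ (Bartlett et al., 2019).

### 4.1 Basic Idea

**First**, we keep the score $\varphi$ and choose its nuisance values one unit at a time, as in online one-step estimation (van der Laan and Lendle, 2014). Consider a block of $N$ units. Let $\mathcal G_i$ be generated by all its covariates and by $(A_l,Y_l)_{l<i}$, and write $\mathbb E_i=\mathbb E[\,\cdot\mid\mathcal G_i]$.

Fix an arm $a$, and abbreviate $e_i=e_a(X_i)$ and $w_i=w(X_i)$. The unknown pair
$$\theta_i=(\theta_{1i},\theta_{2i})=(\kappa/e_i,\ \mu_a(X_i))$$
lies in $\mathcal Z=[\kappa,1]\times[-1,1]$. We choose a $\mathcal G_i$-measurable forecast $z_i\in\mathcal Z$, with errors $\Delta_{ji}=\theta_{ji}-z_{ji}$. The observable residuals
$$R_{1i}=\kappa-\mathbf 1\{A_i=a\}z_{1i},\qquad R_{2i}=\mathbf 1\{A_i=a\}(Y_i-z_{2i})$$
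satisfy
$$\mathbb E_iR_{ji}=e_i\Delta_{ji},\qquad \mathbb E_iR_{ji}^2\le4.\tag{3}$$

**Second**, we control the bias through these residuals. With $q_a=z_{1i}/\kappa$ and $m_a=z_{2i}$, the total bias from arm $a$ is a constant multiple of $\sum_iw_ie_i\Delta_{1i}\Delta_{2i}$.

Suppose that $\theta_1=f$ on a set $I$ of units. The contribution of $I$ is then the sum of the conditional means of $w_i(f_i-z_{1i})R_{2i}$ over $I$. The same holds with the two indices exchanged. We make all such sums small at once, for every candidate pair $(I,f)$. The correct pairs are among them and need not be identified.

The device that achieves this is defensive forecasting (Vovk et al., 2005). Tests restricted to subpopulations appear in Freund et al. (1997) and Hébert-Johnson et al. (2018). Kim et al. (2022) calibrate a regression against a class of propensity weights. We combine these ideas with the chaining of Dudley (1967) and the quadratic factors of Catoni (2012).

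### 4.2 Tests for Nuisance Parameter Estimation

A *library* $\mathcal L$ is a countable list of entries $(I,f)$, where $I\subseteq\{1,\dots,N\}$ and $f\in[-1,1]^N$. Each entry has a *length* $\ell(I,f)$, and $\sum_{\mathcal L}\exp(-\ell)\le1$. The library may depend on the covariates and on the training sample.

A *test* $T=(j,h)$ consists of $j\in\{1,2\}$ and functions of $z\in\mathcal Z$ of the form
$$h_i(z)=\pm\frac{\kappa t}{8}\,v_i\,\mathbf 1\{i\in I\}\,(f_i-f_i').\tag{4}$$
Here $(I,f)\in\mathcal L$, $t$ is a positive integer, and $v$ is either $1$ or $w$. The comparator $f'$ is $z_1$, or $z_2$, or the vector of a second entry $(I,f')$. Put $\ell'=0$ in the first two cases and $\ell'=\ell(I,f')$ in the third. The weights
$$\pi_T=\frac{\exp\{-\ell(I,f)-\ell'\}}{24\,t(t+1)}$$
sum to at most one.

Each test has a positive capital. It starts at $W_{T,0}=1$ and, with $h_i=h_i(z_i)$, is updated by
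$$W_{T,i}=W_{T,i-1}\,\frac{1+h_iR_{ji}+h_i^2R_{ji}^2/2}{1+2h_i^2}.$$
Define $F_i=(F_{1i},F_{2i})$ by
$$F_{ji}(z)=\sum_{T=(j,h)}\pi_TW_{T,i-1}\frac{h_i(z)}{1+2h_i(z)^2}.$$
We take $z_i$ to be the lexicographically smallest solution of
$$z=\operatorname{Proj}_{\mathcal Z}\{z+F_i(z)\}.\tag{5}$$
Lemma B.1 shows that a solution exists.

### 4.3 Constructing the Estimator

For Condition 2 we use a library with two kinds of entries.

1. The set $I$ is $\{i:X_i\in S\}$ for some $S\in\mathcal S$, and $f$ is a center of the level-$k$ cover of $\mathcal F$ on the block. The length is $V\log(N+1)+k+\log(4k)$.
2. The set $I$ is the whole block and $f_i=g^{(l)}(X_i)$, with length $\log\{2l(l+1)\}$. Here $g^{(1)},g^{(2)},\dots$ is a fixed sequence that is uniformly dense in the compactly supported continuous functions $\mathbb R^p\to[-1,1]$.

By Sauer's lemma there are at most $(N+1)^V$ sets of the first kind. Each kind thus contributes at most $1/2$ to $\sum\exp(-\ell)$.

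Split the sample into $B$ blocks of size $N$, discarding fewer than $B$ units if necessary, so that $n=BN$. Run (5) separately in each block and arm. Let $\varphi_i$ be the score of unit $i$ with $q_a=z_{1i}/\kappa$ and $m_a=z_{2i}$ taken from arm $a$. Set
$$\check\delta=\frac1n\sum_{i=1}^n\varphi_i,\qquad \hat\sigma^2=\frac1n\sum_{i=1}^n(\varphi_i-\check\delta)^2 .$$

### 4.4 Theoretical Analysis

The size of the working classes enters through
$$\rho_N=\min_{k_1\ge8+2V\log(N+1)}\Big\{k_1+N\varepsilon(k_1/8)^2+\sqrt N\sum_{k\ge k_1}\sqrt k\,\varepsilon(k/8)\Big\}.$$
Assumption 2 implies $\rho_N=o(\sqrt N)$. Indeed, for any $x>0$, a level $k_1\in[x\sqrt N,2x\sqrt N)$ gives $\rho_N\le2x\sqrt N+o(\sqrt N)$. We choose $B$ so that
$$BJ\rho_N=o(\sqrt n).\tag{6}$$
This holds for $B=1$, and also when $B$ diverges slowly enough. For classes of pseudo-dimension at most $d$, we have $\rho_N\le C(V+d)\log(N+1)$.

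**Theorem 1.** *Under Assumptions 1 and 2 and Condition 2, with $B$ as in (6),*
$$\check\delta-\delta=\frac1n\sum_{i=1}^n\{\varphi^*(Z_i)-\delta\}+o_{\mathbb P}(n^{-1/2}).$$
*Consequently $\sqrt n(\check\delta-\delta)\xrightarrow{d}\mathcal N(0,\sigma_*^2)$. Moreover, $\hat\sigma^2\to\sigma_*^2$ in probability.*

Both working models may be misspecified, and each nuisance function may be an arbitrary measurable function on part of the space. In the special case of Condition 1, the variance is smaller than that of Guo et al. by the last term of (2).

The next result is uniform in the distribution, and it lets the classes and $J$ grow with $n$.

**Proposition 2.** *Suppose Assumption 2 and (6) hold and $B\to\infty$. Fix $\sigma_0>0$ and $\zeta_n=o(n^{-1/2})$. Let $\mathcal P_n$ consist of the distributions and candidate pairs that satisfy Assumption 1, have $\sigma_*\ge\sigma_0$, and satisfy the equalities in Condition 2 outside some set of probability at most $\zeta_n$.*

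*Then $\sqrt n(\check\delta-\delta)/\hat\sigma\xrightarrow{d}\mathcal N(0,1)$ uniformly over $\mathcal P_n$. In particular, the coverage of the Wald interval converges uniformly to its nominal level.*

For example, with $B=\lceil\log n\rceil$ it suffices that $J(V+d)\log^2n=o(\sqrt n)$.

**Corollary 3.** *Let $\mathcal E$ and $\mathcal M$ have finite pseudo-dimension, and let $V<\infty$. Replace Assumption 1(ii) and (iii) by*
$$e_0,e_1\ge1/H,\qquad \mathbb E[Y^4\mid X,A]\le H(X)^4,\qquad |\hat\tau_1|,|\hat\tau_2|\le H,$$
*where $H\ge2$ is a known function and $H(X)$ has all moments. Run the method with $B=1$ in each stratum $\{2^{l-1}\le H<2^l\}$, using $\kappa=2^{-l}$ and measuring outcomes in units of $2^l$, and pool the scores. Under Condition 2, the conclusions of Theorem 1 hold.*

This includes logistic and linear models with Gaussian features and a bounded parameter set, for which one can take $H$ exponential in $\|\Phi\|$.

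The restriction on the regions cannot be weakened.

**Proposition 4.** *Let $J\ge2$, and let $\mathcal E$ and $\mathcal M$ contain the constants in $[1/4,3/4]$. Suppose that $\mathcal S$ is closed under complements and has infinite VC dimension. Take $\hat\tau_1\equiv1$ and $\hat\tau_2\equiv-1$. For every $n$, every estimator of $\delta$ errs by at least $1/4$, with probability at least $1/4$, under some distribution satisfying Assumption 1 and Condition 2.*

Thus, for working classes as above with a finite entropy integral, there are only two cases. Finite VC dimension permits uniform $\sqrt n$-inference. Infinite VC dimension rules out even uniform consistency.

## 5 Enhanced Guarantees under Arbitrary Misspecification

We now drop Condition 2 and Assumption 2 and allow any library. In this section $B=1$, so that $N=n$.

Write $\|g\|_I^2=\sum_{i\in I}g_i^2$. The *approximation profile* of $g\in[-1,1]^n$ on $I$ is
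$$r_I(g,k)=\min\{\|g-f\|_I:(I,f)\in\mathcal L,\ \ell(I,f)\le k\}.$$
There are finitely many such entries. If there are none, we set $r_I(g,k)=2\sqrt{|I|}$. The *cost* of two nonincreasing profiles is
$$\operatorname{cost}(r_1,r_2)=\min_{j=1,2}\ \inf_{k_1\le k_2}\Big\{k_1+r_j(k_1)^2+\sum_{k_1\le k\le k_2}\sqrt k\,r_j(k)+r_1(k_2)\,r_2(k_2)\Big\}.\tag{7}$$
For arm $a$, define
$$Q_a=\inf\Big\{\sum_{j=1,2}\sum_{i=1}^n|\theta_{ji}-g_{ji}|+\sum_{I\in\mathcal I}\operatorname{cost}\big(r_I(g_1,\cdot),r_I(g_2,\cdot)\big)\Big\}.$$
The infimum runs over all partitions $\mathcal I$ of the units and all $g_1,g_2\in[-1,1]^n$. Let $b_i=\mathbb E_i\varphi_i-\Lambda(X_i)$ be the conditional bias of the $i$th score.

**Theorem 5.** *Under Assumption 1 alone, there is a random variable $U\ge0$ with $\mathbb P(U>x\mid X_1,\dots,X_n)\le2\exp(-x/2)$ for all $x\ge0$, such that*
$$\Big|\sum_{i=1}^nb_i\Big|+\sum_{i=1}^nb_i^2\le C(1+U)(Q_0+Q_1).$$
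*In particular, $\mathbb E|\check\delta-\delta|\le C\{n^{-1/2}+\mathbb E(Q_0+Q_1)/n\}$.*

Approximation errors are multiplied only within a region. The sum of these products can be zero even when both global $L^2$ errors are of order one.

To state the converse, fix positive masses $p_1,\dots,p_J$ that sum to one. Let $k_0$ be the least level that is at least $32\log(2J)$. For each $\nu\le J$, fix two nonincreasing *budgets*
$$r_{\nu1}(k),\ r_{\nu2}(k)\in[0,2\sqrt{np_\nu}],\qquad k\ge k_0.$$
Let $Q=\sum_\nu\operatorname{cost}(r_{\nu1},r_{\nu2})$, with $k_1\ge k_0$ in (7).

Consider nonrandom libraries of pairs $(S,f)$, consisting of a region and a function, which are evaluated on the sample. Define population profiles as above, using the norm $(n\mathbb E[g^2\mathbf 1_S])^{1/2}$ and the default value $2\sqrt{n\mathbb P(X\in S)}$.

Let $\mathcal P(\mathcal L)$ consist of the distributions that satisfy Assumption 1 and admit a partition $S_1,\dots,S_J$ with the following properties. The region $S_\nu$ has mass $p_\nu$. On it, the population profiles of $\kappa/e_a$ and $\mu_a$ are at most $r_{\nu1}$ and $r_{\nu2}$, respectively, for both arms and all $k\ge k_0$.

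**Theorem 6.** *Let $J\log(2J)\le\sqrt n$, $\hat\tau_1\equiv1$ and $\hat\tau_2\equiv-1$. For all masses and budgets,*
$$c\Big(\frac1{\sqrt n}+\frac Qn\Big)\le\sup_{\mathcal L}\ \inf_{\tilde\delta}\ \sup_{\mathcal P(\mathcal L)}\mathbb E|\tilde\delta-\delta|\le C\Big(\frac1{\sqrt n}+\frac Qn\Big).$$
*The estimator $\check\delta$ attains the upper bound for every library and every candidate pair satisfying Assumption 1. It uses no knowledge of the partition, the masses or the budgets.*

**Example 2 (two learners).** Take $J=1$. Suppose that nuisance $j$ can be approximated with $L^2$ error $\alpha_j\le2$ at level $ns_j^2\ge k_0$, where $s_1\le s_2\le1$. Its budget is $2\sqrt n$ below that level and $\sqrt n\,\alpha_j$ from that level on. The minimax rate is then
$$n^{-1/2}+\alpha_1\alpha_2+s_1^2+s_2\min(\alpha_1,s_2),\tag{8}$$
as verified in Appendix E. The case $s_2\le s_1$ is symmetric.

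For the candidates in Theorem 6, $-\delta/4$ is the average treatment effect. So (8) answers the treatment-effect question of Hu and Simchi-Levi (2026), adaptively, when stochastic error is measured by log-cardinality.

## 6 Conclusion

Efficient inference on the relative error does not require either working model to be correct. One correct model on each of several unknown regions is enough, and the cost (7) gives the worst-case price of any further misspecification.

Two limitations remain. First, the library can be exponentially large in the dimension. Our results are statistical, and we provide neither a fast implementation nor experiments. Second, Theorem 6 concerns the least favorable library. Particular classes with linear structure can admit faster rates through higher-order corrections (Robins et al., 2008; Su et al., 2023), and our results do not subsume those.

## Appendix A: Notation Summary

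| Symbol | Meaning |
|---|---|
| $\theta_i,\ z_i,\ \Delta_i$ | True nuisance pair, forecast and error in one arm |
| $j=1,\ j=2$ | Scaled inverse propensity, outcome regression |
| $k$ | A power of two |
| $B,\ N$ | Number and size of blocks |
| $b_i$ | $\mathbb E_i\varphi_i-\Lambda(X_i)$ |
| $\xi_i$ | $\varphi_i-\mathbb E_i\varphi_i$ |

We repeatedly use the decomposition
$$\varphi_i-\delta=\{\Lambda(X_i)-\delta\}+\xi_i+b_i.\tag{A.1}$$
By (1), with superscripts marking the arm,
$$b_i=\frac{4w_i}{\kappa}\sum_{a=0,1}(2a-1)\,e_a(X_i)\,\Delta^{(a)}_{1i}\Delta^{(a)}_{2i}.\tag{A.2}$$
Assumption 1 gives $|\Delta_{ji}|\le2$ and $|\Lambda|+|b_i|+\mathbb E_i\xi_i^4\le C$.

## Appendix B: Proof of Theorem 5

We prove this theorem first, since the other upper bounds depend on it. Fix an arm.

**Lemma B.1.** *The forecasts are almost surely well defined. There is $U_a\ge0$ with $\mathbb P(U_a>x\mid\mathcal G_1)\le\exp(-x/2)$ such that every test $T=(j,h)$ satisfies*
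$$\sum_ih_ie_i\Delta_{ji}\le4\sum_ih_i^2+2\log(1/\pi_T)+U_a .$$

*Proof.* Let $W_i=\sum_T\pi_TW_{T,i}$, and suppose that $W_{i-1}<\infty$. The series defining $F_i$ converges uniformly, so $F_i$ is continuous. Brouwer's theorem gives a solution of (5). The solution set is compact, and $F_i(z)$ is $\mathcal G_i$-measurable for each $z$. Its lexicographic minimum is therefore $\mathcal G_i$-measurable.

By the characterization of projections, $\langle F_i(z_i),\theta-z_i\rangle\le0$ for all $\theta\in\mathcal Z$. Using (3),
$$\mathbb E_iW_i\le W_{i-1}+e_i\langle F_i(z_i),\theta_i-z_i\rangle\le W_{i-1}.$$
By induction, every $W_i$ is almost surely finite and $\mathbb E_1W_N\le1$.

Next define
$$W_T'=\prod_{i=1}^N\big(1-h_iR_{ji}+h_i^2R_{ji}^2/2\big)\exp\big(h_ie_i\Delta_{ji}-2h_i^2\big),\qquad W'=\sum_T\pi_TW_T'.$$
Each factor is positive. It has conditional mean at most one, by (3) and $1+x\le\exp(x)$. Hence $\mathbb E_1W'\le1$.

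Since $(1+x+x^2/2)(1-x+x^2/2)=1+x^4/4\ge1$,
$$\exp\Big(\sum_ih_ie_i\Delta_{ji}-4\sum_ih_i^2\Big)\le W_{T,N}W_T'\le\pi_T^{-2}\,W_NW'.$$
Take $U_a=\max\{0,\log(W_NW')\}$. The tail bound follows from Markov's inequality and $\mathbb E_1\sqrt{W_NW'}\le1$. $\square$

Set $U=\max(U_0,U_1)$.

**Lemma B.2.** *Let $(I,f)\in\mathcal L$ have length at most $k$, and let $j\in\{1,2\}$. Then*
$$\|\Delta_j\|_I^2\le C\big(\|\theta_j-f\|_I^2+k+U\big).\tag{B.1}$$
*Let $f'$ be one of the two forecast sequences, or the vector of an entry $(I,f')$ of length at most $k$. For every integer $1\le t\le k^2$,*
$$\Big|\sum_{i\in I}w_ie_i(f_i-f_i')\Delta_{ji}\Big|\le C(1+U)\big(t\|f-f'\|_I^2+k/t\big).\tag{B.2}$$

*Proof.* All the tests used here have $\log(1/\pi_T)\le2k+\log(48k^4)\le Ck$.

For (B.2), apply Lemma B.1 to (4) with $v=w$ and both signs, and divide by $\kappa t/8$.

For (B.1), use the test $h_i=\lambda\mathbf 1\{i\in I\}(f_i-z_{ji})$ with $\lambda=\kappa/8$. As $4\lambda\le e_i/2$, Lemma B.1 gives
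$$Ck+U\ge\lambda\sum_{i\in I}e_i\Big\{(f_i-z_{ji})\Delta_{ji}-\tfrac12(f_i-z_{ji})^2\Big\}=\frac\lambda2\sum_{i\in I}e_i\big\{\Delta_{ji}^2-(\theta_{ji}-f_i)^2\big\}.$$
Now use $\kappa\le e_i\le1$. $\square$

*Proof of Theorem 5.* Lemma B.2 holds for all entries simultaneously, so the rest of the bias bound is deterministic. Fix $g_1,g_2$, a set $I$, an index $j$ and levels $k_1\le k_2$. Write
$$j'=3-j,\qquad r_l=r_I(g_l,\cdot),\qquad E=\sum_{l=1,2}\sum_{i\in I}|\theta_{li}-g_{li}|.$$
Let $G$ be $E$ plus the expression in braces in (7). We claim that
$$\Big|\sum_{i\in I}w_ie_i\Delta_{1i}\Delta_{2i}\Big|+\sum_{i\in I}\Delta_{1i}^2\Delta_{2i}^2\le C(1+U)\,G.\tag{B.3}$$

*Step 1: reductions.* Replace $k_1$ by the smaller of $k_2$ and the least level that is at least $\max\{k_1,r_j(k_1)^2\}$. This at most triples $G$. We may therefore assume that either $k_1=k_2$ or $r_j(k_1)^2\le k_1$.

If no entry on $I$ has length at most $k_1$, then $G\ge4|I|$ and (B.3) is immediate. Otherwise, for $k_1\le k\le k_2$, let $f^k$ attain $r_j(k)$.

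*Step 2: forecast accuracy.* We have $\|\theta_l-g_l\|_I^2\le2E$. Hence (B.1) gives, for $l=1,2$ and every $k$,
$$\|\Delta_l\|_I^2\le C\{r_l(k)^2+E+k+U\}.\tag{B.4}$$
This also holds when no entry is available, because then $r_l(k)^2=4|I|$. Taking $l=j$ and $k=k_1$ bounds the second sum in (B.3).

*Step 3: chaining.* Decompose
$$\Delta_j=(\theta_j-g_j)+(g_j-f^{k_2})+\sum_{k_1<k\le k_2}(f^k-f^{k/2})+(f^{k_1}-z_j).$$
Multiply by $w_ie_i\Delta_{j'i}$ and sum over $I$. We bound the four contributions in absolute value.

The first is at most $2E$.

By Cauchy–Schwarz and (B.4), the second is at most
$$C\,r_j(k_2)\big\{r_{j'}(k_2)+\sqrt E+\sqrt{k_2+U}\big\}\le C(1+U)G.$$
Here we used $r_j(k_2)\sqrt E\le r_j(k_1)^2+E$.

For each term of the third, put $x=2r_j(k/2)$. Then $\|f^k-f^{k/2}\|_I\le x$, and $x\le2\sqrt k$ by Step 1. Apply (B.2) with $t=\min\{\lceil\sqrt k/x\rceil,k^2\}$, taking $t=k^2$ if $x=0$. This choice gives
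$$tx^2+k/t\le4\sqrt k\,x+1/k.$$
Summing over the levels bounds the third contribution by $C(1+U)G$.

For the fourth, apply Lemma B.1 directly to (4) with index $j'$, $t=1$, $v=w$ and both signs. The contribution is at most $C(\|f^{k_1}-z_j\|_I^2+k_1+U)$. Also
$$\|f^{k_1}-z_j\|_I\le r_j(k_1)+\sqrt{2E}+\|\Delta_j\|_I.$$
By (B.4), the fourth contribution is at most $C(1+U)G$. This proves (B.3).

*Step 4: conclusion.* Sum (B.3) over a partition, take infima, and use (A.2). This gives the first assertion.

The quantities $Q_0,Q_1$ are $\mathcal G_1$-measurable, and $\mathbb E_1U\le C$. Thus $\mathbb E|\sum_ib_i|\le C\,\mathbb E(Q_0+Q_1)$. The sums of the other two terms in (A.1) have second moments at most $Cn$. The second assertion follows. $\square$

## Appendix C: Proof of Theorem 1

We first bound $Q_a$ in one block. We allow the equalities in Condition 2 to fail on a set of probability $\zeta$.

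Use the partition from Condition 2. On each region, let $j$ index the correct model. Let $g_j$ be the value vector of the corresponding member of $\mathcal F$, and let $g_{3-j}=\theta_{3-j}$. The first sum in $Q_a$ then has expectation at most $2N\zeta$.

For $k\ge8+2V\log(N+1)$, the entries from the level-$k/8$ cover have length at most $k/2+3k/8\le k$. Therefore $r_I(g_j,k)\le\sqrt N\varepsilon(k/8)$. Letting $k_2\to\infty$ in (7) shows that each region costs at most $\rho_N$. Theorem 5 gives, in each block,
$$\mathbb E\Big|\sum_{i=1}^Nb_i\Big|+\mathbb E\sum_{i=1}^Nb_i^2\le C(J\rho_N+N\zeta).\tag{C.1}$$

Now fix the distribution and take $\zeta=0$. By (6) and (C.1), the sum of all $n$ biases is $o(\sqrt n)$ in $L^1$. Also $N\to\infty$, because $\rho_N\ge8$.

Apply (B.1) to an entry of the second kind. For every fixed $l$,
$$\limsup_{N\to\infty}\frac1N\,\mathbb E\sum_{i=1}^N\Delta_{ji}^2\le C\,\mathbb E\{\theta_j(X)-g^{(l)}(X)\}^2 .$$
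The $g^{(l)}$ approximate every measurable $[-1,1]$-valued function in $L^2$ of the covariate law. Hence the left side is zero, for both $j$ and both arms.

Let $\psi_a^*$ be $\psi_a$ at the true nuisance values. Then
$$\psi_a-\psi_a^*=(m_a-\mu_a)\Big(1-\frac{\mathbf 1\{A=a\}}{e_a}\Big)+\mathbf 1\{A=a\}\Big(q_a-\frac1{e_a}\Big)(Y-m_a).$$
Its conditional second moment is at most $C(\Delta_{1i}^2+\Delta_{2i}^2)$. It follows that
$$\sum_{i=1}^n\mathbb E\{\varphi_i-\varphi^*(Z_i)\}^2=o(n).\tag{C.2}$$

The variables $\varphi_i-\varphi^*(Z_i)-b_i$ are martingale differences within each block, and the blocks are independent. By (C.2), their sum has second moment $o(n)$. Thus
$$\mathbb E\Big|\sum_{i=1}^n\{\varphi_i-\varphi^*(Z_i)\}\Big|=o(\sqrt n).\tag{C.3}$$
This is the stated expansion, and the central limit theorem gives normality. Consistency of $\hat\sigma^2$ follows from (C.2) and the law of large numbers. $\square$

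### C.1 Proof of Proposition 2

It suffices to argue along an arbitrary sequence of members of $\mathcal P_n$. In one block, let
$$M=\sum_{i=1}^N\{\Lambda(X_i)-\delta+\xi_i\},\qquad \bar\sigma^2=\frac{\mathbb EM^2}{N}=\operatorname{Var}\Lambda(X)+\frac1N\sum_{i=1}^N\mathbb E\xi_i^2 .$$
Reveal first the covariates and then the pairs $(A_i,Y_i)$, one at a time. This exhibits $M$ as a martingale with $2N$ increments whose fourth moments are bounded. Burkholder's inequality gives $\mathbb EM^4\le CN^2$.

Let $v_a=\operatorname{Var}(Y\mid X,A=a)$. Since $q_a\ge1$, conditioning on $A_i$ gives
$$\mathbb E_i\xi_i^2\ge16w_i^2\sum_ae_av_a\ge16\kappa^2w_i^2\sum_av_a/e_a,$$
with the functions evaluated at $X_i$. On the other hand, $\sigma_*^2=\operatorname{Var}\Lambda(X)+16\,\mathbb E[w^2\sum_av_a/e_a]$. Hence $\bar\sigma\ge\kappa\sigma_0$.

The $B$ copies of $M$ are i.i.d. and $B\to\infty$. By Lyapunov's theorem, their sum divided by $\sqrt n\,\bar\sigma$ converges to $\mathcal N(0,1)$. By (C.1), the total bias has $L^1$ norm at most $C(BJ\rho_N+n\zeta_n)=o(\sqrt n)$. Therefore $\sqrt n(\check\delta-\delta)/\bar\sigma\xrightarrow{d}\mathcal N(0,1)$.

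It remains to estimate $\bar\sigma$. The quantity $n^{-1}\sum_i(\varphi_i-\delta)^2$ is an average of $B$ i.i.d. block averages with bounded second moments. It therefore differs from its mean by $o_{\mathbb P}(1)$. By (A.1) and (C.1), that mean differs from $\bar\sigma^2$ by at most
$$\frac CN\,\mathbb E\sum_{i=1}^N|b_i|\le C(J\rho_N/N+\zeta_n)^{1/2}\to0 .$$
Since $\check\delta-\delta=o_{\mathbb P}(1)$, we obtain $\hat\sigma/\bar\sigma\to1$ in probability. Slutsky's lemma completes the proof. $\square$

### C.2 Proof of Corollary 3

Let stratum $l$ have probability $P_l$ and contain $n_l$ units. Given the stratum labels, its units are i.i.d. After rescaling they satisfy Assumption 1 and Condition 2. Monotone transformations, including clipping and scaling, do not increase pseudo-dimension. So $J\rho_N\le K\sqrt N$ for all $N$, with $K$ independent of $l$.

The constants in the proof of (C.3) are polynomial in $1/\kappa=2^l$. Given the labels, the sum of $\varphi_i-\varphi^*(Z_i)$ over stratum $l$ therefore has $L^1$ norm at most
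$$K'\,2^{K''l}\sqrt{n_l}\,\eta_l(n_l).$$
Here $K'$ and $K''$ do not depend on $l$, $0\le\eta_l\le1$, and $\eta_l(N)\to0$ as $N\to\infty$ for each $l$.

Divide by $\sqrt n$ and take expectations. The $l$th term tends to zero and is at most $K'2^{K''l}\sqrt{P_l}$. These bounds are summable because $H(X)$ has all moments. Dominated convergence gives (C.3) for the pooled sample.

The same argument, with $n_l$ in place of $\sqrt{n_l}$, gives (C.2). Since $\sigma_*<\infty$, the conclusions follow as before. $\square$

## Appendix D: Proof of Proposition 4

Let $X$ be uniform on $n^2$ points shattered by $\mathcal S$. Take $Y(0)\equiv1/2$, and let $Y(1)$ be Bernoulli with mean $\mu_1(X)$, independent of $A$ given $X$.

Draw independent fair signs $\chi(x)$ at these points, and put $e=\mu_1=1/2+\chi/4$. Some $S\in\mathcal S$ picks out the positive signs. The propensity model holds on $S$, and the outcome model holds on its complement. Averaged over the signs, a unit has
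$$\mathbb P(A=1)=1/2,\qquad \mathbb P(Y=1\mid A=1)=5/8.$$

Compare this with the distribution that has $e\equiv1/2$ and $\mu_1\equiv5/8$, which also satisfies Condition 2. The two laws of the data agree on the event that no covariate value repeats.

As the VC dimension is infinite, the same construction works with any number $D\ge n^2$ of points. Let $D\to\infty$ with $n$ fixed. The total variation distance is at most $n^2/(2D)\to0$. Under the mixture, $\delta=-D^{-1}\sum_x\chi(x)$ tends to zero in probability and is symmetric about zero. Under the comparison law, $\delta=-1/2$.

To obtain the stated constants, let $\mathcal A$ be the event that the estimator is at most $-1/4$. If $\mathcal A$ has probability at most $3/4$ under the comparison law, that law proves the claim. Otherwise, take $D$ large enough that $\mathcal A$ has probability above $3/4-n^2/(2D)$ under the mixture, and take $D$ even. Then $\mathbb P(\delta\ge0)\ge1/2+1/(4\sqrt D)$. For $D\ge4n^4$, the event $\mathcal A\cap\{\delta\ge0\}$ has mixture probability at least $1/4$. On this event the error is at least $1/4$.

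Thus, fixing any even $D\ge4n^4$ at the outset, either the comparison law or one component of the mixture proves the claim. $\square$

## Appendix E: Proof of Theorem 6

**Upper bound.** Use the partition in the definition of $\mathcal P(\mathcal L)$, and take $g_j=\theta_j$. At each level, the second moment of an empirical profile is at most the square of its budget. For fixed $j,k_1,k_2$, Cauchy–Schwarz then bounds the expectation of the braces in (7) by the same expression in the budgets. Hence $\mathbb EQ_a\le Q$, and Theorem 5 applies.

**Lower bound.** We compare a mixture with a single law, following Robins et al. (2009). Hiding a perturbation in a large dictionary is also the mechanism of the sparse lower bounds in Gu et al. (2026). Here we use one dictionary for each region and level.

Let $X$ be uniform on $[0,1]$, and let the $S_\nu$ be intervals of lengths $p_\nu$. Take $Y(0)\equiv1/2$, and let $Y(1)$ be Bernoulli, independent of $A$ given $X$.

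*Step 1: amplitudes.* Fix a region of mass $p$, and suppress $\nu$. For each of its two budgets, consider the least level $k\ge k_0$ at which the squared budget is at most $k$. Call these levels $K\le K'$, and call the corresponding budgets $r$ and $r'$.

If $K'=k_0$, the cost is at most $4k_0$, and we leave the region unperturbed. Otherwise, define
$$\tilde r(k)=\min\{r(k),\sqrt{K/2}\}\quad(k_0\le k<K'),\qquad \tilde r(K')=0.$$
For $k_0<k\le K'$, put
$$x_k=\tilde r(k/2)-\tilde r(k),\qquad y_k=\sqrt k .$$
By the minimality of $K$, we have $\tilde r(k)=\sqrt{K/2}$ for $k<K$. Thus $x_k=0$ for $k<K$, and $0\le x_k\le y_k$ for all $k$. By the minimality of $K'$, for $k_0\le k<K'$,
$$\sum_{l>k}x_l=\tilde r(k)\le r(k),\qquad \sum_ly_l\le5\sqrt{K'/2}\le5r'(k)\le10\sqrt{np}.\tag{E.1}$$

Let $T=\sum_{k_0\le k<K'}\sqrt k\,\tilde r(k)$. Exchanging the order of summation gives $T\le3\sum_kx_ky_k$. Since $r(k)\le\sqrt K$ for $k\ge K$, we also have
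$$K\le k_0+2T,\qquad \sum_{K\le k<K'}\sqrt k\,r(k)\le\sqrt2\,T,\qquad \sqrt{K'}\,r(K')\le2T.$$
The first and third inequalities use the terms $k=K/2$ (when $K>k_0$) and $k=K'/2$ of $T$. Choosing $(k_1,k_2)=(K,K')$ in (7) gives
$$\operatorname{cost}\le2K+2\sum_{K\le k\le K'}\sqrt k\,r(k)\le4k_0+33\sum_kx_ky_k.\tag{E.2}$$

*Step 2: distributions.* If $r$ is the propensity budget, put $(u_k,v_k)=(x_k,y_k)/(100\sqrt{np})$. Otherwise exchange $x_k$ and $y_k$. By (E.1), both $\sum_ku_k$ and $\sum_kv_k$ are at most $1/10$.

The binary digits of the relative position of $X$ in the region supply independent fair signs $\chi_{k,l}(X)$, for $1\le l\le N_k=\lfloor\exp(k/4)\rfloor$. For indices $\omega=(\omega_k)$, let $P_\omega$ have
$$e=\tfrac12+u,\qquad \mu_1=\tfrac12+v,\qquad u=\sum_ku_k\chi_{k,\omega_k},\qquad v=\sum_kv_k\chi_{k,\omega_k}.$$
Draw the indices uniformly and independently over levels and regions.

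Let $P_0$ have $e=1/2$ and $\mu_1=1/2+2D$ on the region, where $D=\sum_ku_kv_k\le1/100$. Every $P_\omega$ has $\delta=0$. By (E.2),
$$|\delta(P_0)|=8\sum_\nu p_\nu D_\nu\ge c\,(Q-4Jk_0)/n.\tag{E.3}$$

*Step 3: the library.* For each region and each $k_0\le k\le K'$, truncate $u$ and $v$ at level $k$. Include the resulting functions $\kappa/e$, $\kappa/(1-e)$ and $\mu_1$, with length $k$. There are at most $\exp(k/2)$ choices of the truncated indices. At level $k_0$, also include the constants $1/2+2D$ and $1/2+1/(4\sqrt n)$. Then
$$\sum\exp(-\ell)\le5J\sum_{k\ge k_0}\exp(-k/2)\le1.$$

The maps $e\mapsto\kappa/e$ and $e\mapsto\kappa/(1-e)$ are $2$-Lipschitz on $[0.4,0.6]$. By (E.1), the truncations meet the budgets for $k<K'$. They are exact from level $K'$ on. Hence $P_0$ and all the $P_\omega$ belong to $\mathcal P(\mathcal L)$.

*Step 4: indistinguishability.* Given $X$, consider the three events $\{A=1,Y=1\}$, $\{A=1,Y=0\}$ and $\{A=0\}$. Their probabilities under $P_0$ are $1/4+D$, $1/4-D$ and $1/2$. Under $P_\omega$ they change by
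$$\frac{u+v}2+(uv-D),\qquad \frac{u-v}2-(uv-D),\qquad -u,$$
where
$$uv-D=\sum_{k<l}(u_kv_l+u_lv_k)\,\chi_{k,\omega_k}\chi_{l,\omega_l}.$$

For two index choices $\omega$ and $\omega'$, let $\Omega_\nu$ be the set of levels at which they agree in region $\nu$. Put $G_\nu=\sum_{k\in\Omega_\nu}(u_k^2+v_k^2)$. Distinct products of signs are orthogonal, and
$$\sum_{k<l,\ k,l\in\Omega_\nu}(u_kv_l+u_lv_k)^2\le2\sum_{k\in\Omega_\nu}u_k^2\sum_lv_l^2\le G_\nu/2.$$
So for each of the three events, the product of the changes under $\omega$ and $\omega'$ has mean in $[0,G_\nu]$ on the region. Dividing by the probabilities under $P_0$ gives
$$0\le\int\frac{dP_\omega\,dP_{\omega'}}{dP_0}-1\le12\sum_\nu p_\nu G_\nu\le\frac1{100n}\sum_\nu\sum_{k\in\Omega_\nu}k .$$

Two independent index choices agree at level $k$ with probability $1/N_k$, independently across levels and regions. Therefore the chi-squared divergence of the mixture of the $P_\omega^n$ from $P_0^n$ is at most
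$$\prod_{\nu,k}\Big(1+\frac{\exp(k/100)}{N_k}\Big)-1\le\exp\{4J\exp(-k_0/5)\}-1<\frac1{10}.$$
Le Cam's inequality and (E.3) bound the minimax risk below by $c(Q-4Jk_0)/n$.

Finally, take $e\equiv1/2$ and compare $\mu_1\equiv1/2$ with $\mu_1\equiv1/2+1/(4\sqrt n)$. Both laws belong to $\mathcal P(\mathcal L)$. Their values of $\delta$ differ by $n^{-1/2}$, and their $n$-sample chi-squared divergence is at most $\exp(1/8)-1$. So the risk is also at least $c/\sqrt n$. Since $4Jk_0\le256\sqrt n$, the two lower bounds together prove the theorem. $\square$

**Verification of (8).** For the upper bound on $Q/n$, there are two cases.

- If $\alpha_1\le\max(s_2,\alpha_2)$, take $j=1$ and $(k_1,k_2)=(ns_1^2,ns_2^2)$ in (7).
- Otherwise, take $j=2$ and $k_1=k_2=ns_2^2$.

For the lower bound, the last term in (7) is always at least $n\alpha_1\alpha_2$, and the first two terms sum to at least $ns_j^2$. This suffices when $j=2$. When $j=1$, we additionally have
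$$r_1(k_2)\{\sqrt{k_2}+r_2(k_2)\}\ge n\alpha_1s_2.$$
Thus $Q/n\asymp\alpha_1\alpha_2+s_1^2+s_2\min(\alpha_1,s_2)$. $\square$
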